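\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}
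\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title[Partial pivoting on oversampled sparse sketches]{Partial pivoting on
oversampled sparse sketches: logarithmic sparsity gives polynomial error,
constant sparsity does not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{130mm}
\textbf{Abstract:}
A fast way to choose $l$ skeleton columns of an $m\times n$ matrix, proposed by
Dong and Martinsson, is to run LU with partial pivoting on a random sketch with
$l$ rows. We analyze this method, in exact arithmetic and for worst-case inputs,
when the sketch is formed with a sparse sign matrix. For fixed $\epsilon>0$, a
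sketch with $l=O(k+\log(mn))$ rows and $O(\log(mn))$ nonzeros per column of the
embedding gives, with high probability, a Frobenius error within a factor
$O(\sqrt l\,n^{1/2+\epsilon})$ of the best rank-$k$ error. The reason is that
elimination spreads the residual over many coordinates, so that later sparse rows
detect it. The sparsity requirement is sharp up to a factor $O(\log l)$. In
particular it must grow with the size of the matrix, unlike the requirement for
subspace embeddings. With any fixed sparsity and polynomial oversampling, the error
factor can be exponential in $k$ on matrices of polynomial size. We also show that
power iteration, DEIM, and pivoting for rows on the chosen columns have exponential
worst-case error at every polynomial oversampling, even with Gaussian embeddings.
In the worst case, the plain method is therefore more accurate than these
refinements.
\end{minipage}
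\end{center}

\section{Introduction}

Many low-rank approximations are built from actual columns and rows of the input.
For an $m\times n$ matrix $\Ab$, one chooses index sets $J_s$ and $I_s$ of size $l$,
extracts $\Cb=\Ab(:,J_s)$ and $\Rb=\Ab(I_s,:)$, and forms the interpolative
decomposition (ID) or the CUR decomposition,
\begin{equation}\label{eq:decomp}
\Ab\approx \Cb\,(\Cb^\dagger\Ab),\qquad\qquad
\Ab\approx \Cb\,(\Cb^\dagger\Ab\Rb^\dagger)\,\Rb .
\end{equation}
The error is compared with that of the best approximation $\Ab_k$ of some rank
$k\le l$.

Dong and Martinsson \cite{DM} compared many randomized ways of choosing $J_s$. They
found that the following one is the fastest, and about as accurate as the best of
the others.

\smallskip
\begin{center}
\begin{minipage}{0.9\textwidth}
\textit{Sketch:} Compute $\Xb=\Gam\Ab$ for a random $l\times m$ embedding $\Gam$.

\smallskip
\textit{Pivot:} Let $J_s$ be the pivots of LU with partial pivoting (LUPP) on
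$\Xb^\top$.
\end{minipage}
\end{center}
\smallskip

\noindent
The cheapest embedding in their study is a sparse sign matrix, which has $\zeta$
nonzeros per column. The customary value is $\zeta=8$.

It is not clear that this combination should work. A subspace embedding guarantee
concerns all rows of $\Gam$ together, whereas LUPP commits to each pivot after
seeing one new row. One row of a sparse sign matrix misses a given coordinate with
probability $1-\zeta/l$. Meanwhile, each uninformed pivot can double the residual.

The objective of this manuscript is to determine when the method has a worst-case
guarantee. We work in exact arithmetic and prove three results.

\begin{enumerate}
\item \textit{Logarithmic sparsity suffices} (Theorem~\ref{thm:main}). Let
$0<\epsilon\le1$. If $\zeta\gtrsim\epsilon^{-3}\log(mn)$ and $l\gtrsim k/\epsilon$,
with $\zeta\le l\le\min(m,n)$, then for every $\Ab$, with probability at least
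$1-1/(mn)$,
\[
\|\Ab-\Cb\Cb^\dagger\Ab\|_F\lesssim
\epsilon^{-3/2}\sqrt{l}\;n^{1/2+\epsilon}\,\|\Ab-\Ab_k\|_F .
\]
With polylogarithmic sparsity and oversampling, the factor is $\sqrt{kn}$ up to
logarithms, as for strong rank-revealing QR.

\item \textit{Constant sparsity does not} (Theorem~\ref{thm:sparsefail}). Whenever
$\zeta^2\lesssim k\le l$, there is a matrix with dimensions $l^{O(\zeta)}$ on which
the factor is at least $e^{\Omega(k/\zeta)}l^{-O(\zeta)}$ with probability $0.9$.
This range includes sparse sign matrices that are oblivious subspace embeddings.

\item \textit{The usual refinements lose the guarantee}
(Theorem~\ref{thm:refine}). Even with Gaussian embeddings, the factor can be of
order $(3/2)^{k/2}l^{-3/4}$ if one pivots after power iteration, or on singular
vectors as in the discrete empirical interpolation method (DEIM). A similar failure
occurs for CUR if the rows are chosen by LUPP on $\Cb$.
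\end{enumerate}

The first result rests on an interaction between elimination and sparsity. After
$t$ steps, the columns of the residual lie in the null space of the first $t$ rows
of $\Gam$. After an initial phase, that null space contains no nearly sparse
vector, so each new row detects the residual with probability close to one. A
truncated log-determinant then shows that these steps repair the damage done by all
other steps. The second result turns the mechanism around: greedy pivoting can be
steered toward a sparse null vector of $\Gam$, behind which a large column stays
hidden.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:existing} reviews
earlier analyses. Section~\ref{sec:upper} proves the error bound.
Section~\ref{sec:lower} proves the two lower bounds and lists the cases that remain
open.

\section{Background}\label{sec:background}

\subsection{Notation}
We use MATLAB indexing and write $[t]=\{1,\dots,t\}$. The coordinate vectors are
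$e_j$, and $\one_S$ is the indicator vector of $S$. A matrix $\Eb$ with $n$ columns
has singular values $\sigma_1(\Eb)\ge\dots\ge\sigma_n(\Eb)\ge0$, padded with zeros
if necessary. Its largest column norm is
$\|\Eb\|_{\col}=\max_j\|\Eb e_j\|_2$, so that
$\|\Eb\|_2\le\|\Eb\|_F\le\sqrt n\,\|\Eb\|_{\col}$. Logarithms are natural. The
letters $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Randomized linear embeddings}
The rows of $\Gam\in\R^{l\times m}$ are $\gamma_1^\top,\dots,\gamma_l^\top$, and
$\Gam_t=\Gam([t],:)$. Multiplying $\Gam$ by a nonzero scalar does not affect the
pivots, so we normalize as convenient.
\begin{enumerate}
\item A \emph{sparse sign matrix} has independent columns. Each contains exactly
$\zeta$ independent random signs, at a uniformly random set of positions.
\item A \emph{Gaussian embedding} has independent standard normal entries.
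\item A \emph{two-round Hadamard embedding} consists of $l$ rows drawn independently
and uniformly from $\sqrt m\,\Hb\Db_2\Hb\Db_1$. Here $m$ is a power of two, $\Hb$ is
the orthogonal Walsh--Hadamard matrix, and $\Db_1,\Db_2$ are independent diagonal
matrices of random signs.
\end{enumerate}

\subsection{LU with partial pivoting on a sketch}
We follow the elimination on $\Ab$ rather than on $\Xb=\Gam\Ab$. Put $\Eb_0=\Ab$
and, for $t=1,\dots,l$,
\begin{equation}\label{eq:step}
y_t=\Eb_{t-1}^\top\gamma_t,\qquad
j_t\in\operatorname*{arg\,max}_j|y_t(j)|,\qquad
\Eb_t=\Eb_{t-1}\Big(\Ib-\frac{e_{j_t}y_t^\top}{y_t(j_t)}\Big).
\end{equation}
The algorithm computes only the Schur complements $\Gam\Eb_t$. Write $J_t$ for the
pivots of the first $t$ steps, so $J_s=J_l$. With discrete embeddings, $y_t$ may
vanish. One may then skip the step, or select any column and set its residual to
zero. This choice and all ties may be resolved by any rule that depends only on the
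rows processed so far. Induction on $t$ gives
\begin{equation}\label{eq:invariants}
\Eb_t=\Ab-\Ab(:,J_t)\Wb_t\quad\text{for some }\Wb_t,
\qquad\qquad \Gam_t\Eb_t=0 .
\end{equation}
Thus each column of $\Eb_t$ is a combination of at most $t+1$ columns of $\Ab$, and
\begin{equation}\label{eq:conseq}
\sigma_{i+t}(\Eb_t)\le\sigma_i(\Ab),\qquad\qquad
\|\Ab-\Cb\Cb^\dagger\Ab\|_{\col}\le\min_{t\le l}\|\Eb_t\|_{\col}.
\end{equation}

If $\Xb$ has full row rank, then $y_t^\top$ is a nonzero vector in the row space of
$\Xb$ that vanishes on $J_{t-1}$, and $j_t$ maximizes
$|\det\Xb([t],J_{t-1}\cup\{j\})|$. Column pivoted QR (CPQR) instead maximizes the
volume of the columns $\Xb(:,J_{t-1}\cup\{j\})$. From now on, ``LUPP on $\Xb$''
always means selecting columns of $\Xb$.

\subsection{Classical inequalities}
We use Chernoff and Hoeffding bounds, which also hold for hypergeometric variables
\cite{Hoeffding}, and Khintchine's inequality
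$\E|\sum_a\varepsilon_ax_a|\ge\|x\|_2/\sqrt2$ for independent signs $\varepsilon_a$.
We also need the following.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:GN} \emph{Gel'fand--Naimark} \cite[Sec.~III.4]{Bhatia}. For every
index set $I$,
$\prod_{i\in I}\sigma_i(\Bb\Zb)\le
\prod_{i\in I}\sigma_i(\Bb)\prod_{i\le|I|}\sigma_i(\Zb)$.
\item\label{F:Esseen} \emph{Esseen} \cite{Esseen}. For independent $\xi_a$ with
independent copies $\xi_a'$, and $h>0$,
\[
\Pr\Big(\Big|\sum_a\xi_a\Big|\le h\Big)\le
Ch\Big(\sum_a\E\min\{(\xi_a-\xi_a')^2,h^2\}\Big)^{-1/2}.
\]
In particular, let $\gamma$ have independent symmetric entries in $\{0,\pm1\}$, each
nonzero with probability at least $p/2$. Each entry differs from an independent copy
with probability at least $p/4$. Hence, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:esseen}
\Pr(|\gamma^\top r|\le h)\le C_1h\Big(p\sum_a\min\{r_a^2,h^2\}\Big)^{-1/2}.
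\end{equation}
\item\label{F:LT} \emph{Symmetrization and contraction}
\cite[Lemma~6.3, Theorem~4.12]{LT}. For independent bounded random vectors
$\gamma_i$, let
$V=\sup_{\|x\|_1\le1}|\sum_i(|\gamma_i^\top x|-\E|\gamma_i^\top x|)|$. Then
$\E e^{hV}\le\E\exp(4h\|\sum_i\varepsilon_i\gamma_i\|_\infty)$ for $h>0$.
\item\label{F:Tal} \emph{Talagrand} \cite[Ch.~4]{Ledoux}. A convex
$\delta$-Lipschitz function $g$ of independent signs satisfies
$\Pr(|g-\E g|>v)\le Ce^{-cv^2/\delta^2}$.
\end{enumerate}

\section{Summary of existing analyses}\label{sec:existing}

\subsection{Skeleton selection with guarantees}
Strong rank-revealing QR \cite{GE} selects exactly $k$ columns with error factor
$O(\sqrt{kn})$. Sampling methods attain factors independent of $n$
\cite{DV,BW,EpperlyARP}. These are different algorithms. Our subject is the
unmodified LUPP routine, whose appeal is its speed and availability; see
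\cite{EpperlyThesis} for a recent account of its use with sparse sign matrices.

\subsection{Pivoting on a sketch}
Following the sketched CPQR of \cite{VM} and the DEIM scheme of \cite{SE}, Dong and
Martinsson \cite{DM} proved the a posteriori bound
\begin{equation}\label{eq:DM}
\|\Ab-\Cb\Cb^\dagger\Ab\|\le
\big(1+\|\Xb_1^{-1}\Xb_2\|_2^2\big)^{1/2}\,\|\Ab-\Ab\Xb^\dagger\Xb\|,
\end{equation}
where $\Xb_1$ and $\Xb_2$ hold the pivot and non-pivot columns of $\Xb$. Assuming
the average-case behavior conjectured in \cite{TS}, they estimated the first factor
as $O(l^{3/2}\sqrt n)$. Polynomial growth of LUPP has since been proved for matrices
with independent Gaussian entries \cite{HT,Urschel}, but the sketch of a general
matrix does not have that distribution. Melgaard and Gu \cite{MG} use Gaussian
sketches to imitate complete pivoting, and Pearce et al.\ \cite{Pearce} use the
Schur complement of a sketch as an error estimate.

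Determinants are an established tool for bounding the error of greedy and random
pivoting \cite{DV,DPW,Gilles,EpperlyRPC}, and our potential function descends from
these arguments. The closest result is that of Divan and Gilles \cite{DG}. They
prove convergence rates for an LU scheme that \emph{samples} each pivot using three
fresh Gaussian vectors. We know of no earlier polynomial a priori bound for LUPP on
a sparse or fast-transform sketch.

\subsection{Null vectors and adversarial inputs}
Showing that a null vector is incompressible and then applying anticoncentration is
a standard strategy for bounding the least singular value of a random matrix
\cite{RV,BR}. The link between expansion and $\ell_1$ lower bounds on sparse vectors
comes from \cite{BGIKS}. We use both ideas in Section~\ref{sec:spread}.

Our counterexamples use a triangular matrix in the style of Kahan \cite{Kahan} as an
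amplifier. Exponential growth of the DEIM error constant was already shown in
\cite{SE}. Linear sketches are known to be vulnerable to adaptively chosen inputs
\cite{HW}. In Theorem~\ref{thm:sparsefail}, however, the input is fixed in advance,
and the pivoting rule itself supplies the adaptivity.

\section{An a priori error bound: LUPP on sparse sketches}\label{sec:upper}

\begin{theorem}[Error of LUPP on an oversampled sketch]\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Let
$\Ab\in\R^{m\times n}$, $k\ge1$, $0<\epsilon\le1$, and
\[
C_0\,\epsilon^{-1}\big(k+\log(mn)\big)\le l\le\min(m,n).
\]
Let $\Gam\in\R^{l\times m}$ and $\kappa$ be as in one of these cases:
\begin{enumerate}[label=(\alph*)]
\item $\Gam$ is a sparse sign matrix with $C_0\,\epsilon^{-3}\log(mn)\le\zeta\le l$,
and $\kappa=\sqrt l$;
\item $\Gam$ is Gaussian, and $\kappa=1$;
\item $\Gam$ is a two-round Hadamard embedding,
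$C_0\,l\log(mn)\le\epsilon^2\sqrt m$, and $\kappa=1$.
\end{enumerate}
Then, with probability at least $1-1/(mn)$, the columns $\Cb$ selected by LUPP on
$\Gam\Ab$ satisfy
\begin{equation}\label{eq:main}
\|\Ab-\Cb\Cb^\dagger\Ab\|_{\col}\le
C\epsilon^{-3/2}\kappa\,n^{\epsilon}\,\|\Ab-\Ab_k\|_F .
\end{equation}
\end{theorem}

Multiplying \eqref{eq:main} by $\sqrt n$ bounds the Frobenius and spectral errors.
Case (a) is the main one; the Gaussian case is much easier and is included for
comparison. In case (a), selecting the columns takes
$O(\zeta(\nnz(\Ab)+m)+nl^2)$ operations. Two choices of $\epsilon$ are of interest.
\begin{enumerate}
\item For constant $\epsilon$, we may take $l=O(k+\log(mn))$ and
$\zeta=O(\log(mn))$.
\item For $\epsilon=1/\log n$, we may take $l=O(k\log n+\log^4(mn))$ and
$\zeta=O(\log^4(mn))$. The Frobenius error factor is then
$O(\sqrt{ln}\,\log^{3/2}n)$.
\end{enumerate}

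The theorem also covers the single-pass row and column selection of \cite{DM}.
Moreover, the factor $\sqrt n$ can be removed without changing the LUPP routine, by
the exponential rescaling used in streaming algorithms \cite{Andoni}.

\begin{corollary}\label{cor:main}
Assume the hypotheses of Theorem~\ref{thm:main}(a).
\begin{enumerate}[label=(\roman*)]
\item Select $\Rb$ by applying the same method to $\Ab^\top$ with a second sparse
sign matrix. With probability at least $1-2/(mn)$,
\[
\|\Ab-\Cb\Cb^\dagger\Ab\Rb^\dagger\Rb\|_F\le
C\epsilon^{-3/2}\sqrt l\,(m+n)^{1/2+\epsilon}\,\|\Ab-\Ab_k\|_F .
\]
\item Before pivoting, divide column $j$ of the sketch by $\sqrt{\omega_j}$, where
the $\omega_j$ are independent standard exponential variables. With probability at
least $0.9$,
\[
\|\Ab-\Cb\Cb^\dagger\Ab\|_F\le
C\epsilon^{-3/2}\,l\,n^{\epsilon}\log n\;\|\Ab-\Ab_k\|_F .
\]
For $\epsilon=1/\log n$, the factor is $O(l\log^{5/2}n)$.
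\end{enumerate}
\end{corollary}

The proof does not go through \eqref{eq:DM}, because the first factor there can be
exponentially large (Section~\ref{sec:graded}). We show instead that some
intermediate residual $\Eb_t$ is small.

\subsection{A potential for one elimination step}
For parameters $\theta,\Delta>0$, define
\[
\phi(\sigma)=\log(1+\sigma^2/\theta^2),\qquad
f(\sigma)=\min\{\phi(\sigma),\phi(\sqrt n\,\Delta)\},\qquad
F(\Eb)=\sum_{i=1}^nf(\sigma_i(\Eb)),
\]
and $\Pib(\Eb)=\Eb(\theta^2\Ib+\Eb^\top\Eb)^{-1}\Eb^\top$. The truncation in $f$
keeps the condition number of $\Ab$ out of the result. Part (i) below limits the
damage of an arbitrarily small pivot.

\begin{lemma}\label{lem:step}
Let $\Eb'$ arise from $\Eb$ by one step \eqref{eq:step} with an arbitrary vector
$\gamma$.
\begin{enumerate}[label=(\roman*)]
\item $F(\Eb')\le F(\Eb)+\log n$.
\item If $\|\Eb\|_{\col}\ge\Delta$ and
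$\|\Eb^\top\gamma\|_\infty\ge\alpha\|\Eb\|_{\col}$ with $\alpha>0$, then
\[
F(\Eb')\le F(\Eb)+
\log\frac{\theta^2\,\gamma^\top\Pib(\Eb)\gamma}{\alpha^2\Delta^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=\Eb^\top\gamma$. If $y=0$, no singular value increases, so assume $y\ne0$.
Let $j$ be the pivot, $\rho=y/y(j)$, and $\Zb=\Ib-e_j\rho^\top$. Then $\Eb'=\Eb\Zb$
and
\[
\Zb^\top\Zb=\Ib-e_je_j^\top+(\rho-e_j)(\rho-e_j)^\top,\qquad \rho-e_j\perp e_j .
\]
So $\sigma_1(\Zb)\le\|\rho\|_2$, and the other singular values of $\Zb$ are at most
$1$. For any $\Bb$, apply \ref{F:GN} to $I=\{i:\sigma_i(\Bb\Zb)>\sigma_i(\Bb)\}$, a
set on which $\sigma_i(\Bb)>0$. Since $f$ is nondecreasing and
$f(\sigma')-f(\sigma)\le2\log(\sigma'/\sigma)$ for $\sigma'\ge\sigma>0$, we get
\begin{equation}\label{eq:Z}
F(\Bb\Zb)\le F(\Bb)+\log\big(\|y\|_2^2/\|y\|_\infty^2\big).
\end{equation}
Taking $\Bb=\Eb$ proves (i).

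For (ii), let $\Pb$ be the orthogonal projector onto $y^\perp$. Since
$y^\top\Zb=0$, we have $\Eb'=(\Eb\Pb)\Zb$. Write $\sigma_i=\sigma_i(\Eb)$ and
$\mu_i=\sigma_i(\Eb\Pb)$. Then $\mu_n=0$, and $\mu_i\ge\sigma_{i+1}$ for $i<n$ by
interlacing. The compression of $\Sb=\Ib+\Eb^\top\Eb/\theta^2$ to $y^\perp$ has
determinant $\det\Sb\cdot y^\top\Sb^{-1}y/\|y\|_2^2$, and
$y^\top\Sb^{-1}y=\theta^2\gamma^\top\Pib(\Eb)\gamma$. Therefore
\[
\sum_{i<n}\big(\phi(\mu_i)-\phi(\sigma_{i+1})\big)
=\phi(\sigma_1)+\log\frac{\theta^2\gamma^\top\Pib(\Eb)\gamma}{\|y\|_2^2}.
\]
Each term on the left is nonnegative, and does not increase when $\phi$ is replaced
by $f$. After that replacement the sum is $F(\Eb\Pb)-F(\Eb)+f(\sigma_1)$. Adding
\eqref{eq:Z} with $\Bb=\Eb\Pb$ gives
\[
F(\Eb')-F(\Eb)\le\phi(\sigma_1)-f(\sigma_1)
+\log\frac{\theta^2\gamma^\top\Pib(\Eb)\gamma}{\|y\|_\infty^2}.
\]
Finally,
$\phi(\sigma_1)-f(\sigma_1)\le\phi(\sqrt n\|\Eb\|_{\col})-\phi(\sqrt n\Delta)
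\le\log(\|\Eb\|_{\col}^2/\Delta^2)$, and $\|y\|_\infty\ge\alpha\|\Eb\|_{\col}$.
\end{proof}

\subsection{A general criterion}
Let $(\mathcal F_t)$ be a filtration to which $\gamma_t$ and $\Eb_t$ are adapted.
Fix $0<\alpha\le1$ and $0<\eta\le1/13$. Call step $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
\E[\gamma_t\gamma_t^\top\mid\mathcal F_{t-1}]\preceq\Ib
\qquad\text{and}\qquad
\Pr\big(|\gamma_t^\top r|<\alpha\|r\|_2\mid\mathcal F_{t-1}\big)\le\eta
\end{equation}
for every column $r$ of $\Eb_{t-1}$. This is an event in $\mathcal F_{t-1}$. The
second condition concerns only the current residual. For a very sparse embedding it
fails when $r$ is a coordinate vector.

\begin{proposition}\label{prop:criterion}
Let $T$ be an integer with $k/\eta\le T\le l$, and put $M=4nT/(\eta\alpha^2)$.
Outside an event of probability at most $e^{-\eta T/2}$, the following holds: if at
most $\eta T$ of the first $T$ steps are not regular, then
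\[
\min_{t\le T}\|\Eb_t\|_{\col}\le
\frac{5M^{6\eta}}{\alpha\sqrt\eta}\,\|\Ab-\Ab_k\|_F .
\]
\end{proposition}

\begin{proof}
It suffices to prove the bound with any $\tau>\|\Ab-\Ab_k\|_F$ in place of that
norm, since the events on which it fails increase as $\tau$ decreases. Put
\[
\theta^2=\tau^2/T,\qquad R=e^2M^{12\eta},\qquad
\Delta^2=3R\tau^2/(\eta\alpha^2).
\]
As $e\sqrt3<5$, it is enough to find $t\le T$ with $\|\Eb_t\|_{\col}\le\Delta$.

By \eqref{eq:conseq}, $\tr\Pib(\Eb_{t-1})\le k+T+\tau^2/\theta^2\le3T$ for $t\le T$.
Call step $t$ \emph{good} if
\[
\|y_t\|_\infty\ge\alpha\|\Eb_{t-1}\|_{\col}
\qquad\text{and}\qquad
\gamma_t^\top\Pib(\Eb_{t-1})\gamma_t\le3T/\eta .
\]
Apply \eqref{eq:regular} to a longest column, and use Markov's inequality. A regular
step then fails to be good with conditional probability at most $2\eta$. The number
$B$ of regular steps $t\le T$ that are not good thus satisfies
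$\E2^B\le(1+2\eta)^T$. Hence
$\Pr(B>4\eta T)\le e^{(2-4\log2)\eta T}\le e^{-\eta T/2}$.

Suppose that $B\le4\eta T$, that at most $\eta T$ steps are not regular, and that
$\|\Eb_t\|_{\col}>\Delta$ for all $t\le T$. By Lemma~\ref{lem:step}, each good step
lowers $F$ by at least $\log R$. There are at most $5\eta T$ other steps, and each
raises $F$ by at most $\log n\le\log M$. Initially,
\[
F(\Ab)\le k\,\phi(\sqrt n\Delta)+\tau^2/\theta^2\le\eta T\log(MR)+T .
\]
Since $F(\Eb_T)\ge0$, it follows that
$(1-6\eta)\log R\le1+6\eta\log M=\frac12\log R$. This contradicts $\eta\le1/13$.
\end{proof}

\subsection{Elimination spreads the residual}\label{sec:spread}
For the rest of Section~\ref{sec:upper}, put
\[
\eta=\epsilon/18,\qquad T=\lfloor l/4\rfloor,\qquad \lambda=\log(mn).
\]
The constants $c$ and $C$ do not depend on $C_0$, which is taken sufficiently large.
In this subsection we assume case (a), and put
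\[
p=\zeta/l,\qquad t_0=\lfloor\eta T\rfloor,\qquad \nu=pt_0,\qquad
D=\lceil C_1^2\eta^{-2}\rceil,\qquad s=D\lceil1/p\rceil .
\]
Thus $\nu$ is the expected number of nonzeros in a column of $\Gam_{t_0}$. The
hypothesis on $\zeta$ gives
\begin{equation}\label{eq:params}
\zeta\ge\nu\ge\eta\zeta/10\ge c\,C_0D\lambda,\qquad\qquad D/p\le s\le l .
\end{equation}
For $r\in\R^m$, write $r=r'+r''$, where $r'$ keeps $s$ entries of largest modulus.

\begin{lemma}\label{lem:spread}
With probability at least $1-e^{-2\lambda}$, both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item No column of $\Gam_T$ has more than $\zeta/2$ nonzeros.
\item Every combination $r$ of at most $l$ columns of $\Ab$ with $\Gam_{t_0}r=0$
satisfies $\|r\|_2\le2\sqrt l\,\|r''\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard five events. By \eqref{eq:params}, each has probability at most
$e^{-3\lambda}$ when $C_0$ is large.

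\emph{Step 1: the nonzero pattern.} The number of nonzeros in a column of $\Gam_t$
is hypergeometric with mean $pt$. So (i) fails with probability at most
$me^{-\zeta/12}$. Some column of $\Gam_{t_0}$ has more than $2\nu$ nonzeros with
probability at most $me^{-\nu/3}$.

Given $\Gam_{t-1}$, the entries of $\gamma_t$ are independent and symmetric. Entry
$a$ is nonzero with probability $p_{t,a}=(\zeta-u_a)/(l-t+1)$, where $u_a$ counts
the nonzeros in column $a$ of $\Gam_{t-1}$. Hence
\begin{equation}\label{eq:pta}
p/2\le p_{t,a}\le2p\qquad\text{if }t\le T\text{ and }u_a\le\zeta/2 .
\end{equation}
For $S\subset[m]$, let $\mathcal N(S)$ be the number of rows of $\Gam_{t_0}$ with a
nonzero in $S$. Suppose $|S|\le\lceil1/p\rceil\le2/p$. As long as all
$u_a\le\zeta/2$, each new row meets $S$ with conditional probability at least
$1-e^{-p|S|/2}\ge p|S|/4$. By comparison with a binomial variable, the probability
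that (i) holds and $\mathcal N(S)<\nu|S|/8$ is at most $e^{-\nu|S|/32}$. Discarding
an event of probability at most $\sum_{j\ge1}m^je^{-\nu j/32}$, we have
\begin{equation}\label{eq:expand}
\mathcal N(S)\ge\nu|S|/8\qquad\text{whenever }|S|\le\lceil1/p\rceil .
\end{equation}
Now condition on a pattern with these properties. The signs remain independent.

\emph{Step 2: a lower bound on sparse vectors.} Let $x$ have at most $s$ nonzeros.
Split its support into sets $S_1,\dots,S_D$ of size at most $\lceil1/p\rceil$. Let
$x_{i,b}$ be the largest $|x_a|$ with $a\in S_b$ and $\gamma_i(a)\ne0$, or zero if
there is none. By the inequalities of Khintchine and Cauchy--Schwarz,
$\E|\gamma_i^\top x|\ge(2D)^{-1/2}\sum_bx_{i,b}$. By \eqref{eq:expand},
\[
\sum_{i\le t_0}x_{i,b}
=\int_0^\infty\mathcal N\big(\{a\in S_b:|x_a|>v\}\big)\,dv
\ge\frac\nu8\sum_{a\in S_b}|x_a| .
\]
Thus $\E\|\Gam_{t_0}x\|_1\ge\nu\|x\|_1/(12\sqrt D)$.

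Each coordinate of $\sum_{i\le t_0}\varepsilon_i\gamma_i$ is a sum of at most $2\nu$
independent signs. So \ref{F:LT} gives $\E e^{hV}\le2me^{16h^2\nu}$, and hence
$\Pr(V>v)\le2me^{-v^2/(64\nu)}$. Take $v=\nu/(24\sqrt D)$. Outside an event of
probability $2me^{-c\nu/D}$,
\begin{equation}\label{eq:lower1}
\|\Gam_{t_0}x\|_1\ge\frac{\nu}{24\sqrt D}\,\|x\|_1
\qquad\text{for all $x$ with at most $s$ nonzeros.}
\end{equation}

\emph{Step 3: an upper bound on the tails.} Every vector $r''$ in (ii) lies in a
subspace obtained from the span of $l$ columns of $\Ab$ by zeroing $s$ coordinates.
There are at most $(mn)^l$ such subspaces, and they do not depend on $\Gam$. The
unit sphere of each has a $1/2$-net of size at most $5^l$. For a unit vector $x$ and
$z\in\{\pm1\}^{t_0}$, the quantity $z^\top\Gam_{t_0}x$ is a weighted sum of signs
with variance at most $2\nu$. It exceeds $v$ with probability at most
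$e^{-v^2/(4\nu)}$. A union bound over at most $(10mn)^l$ pairs $(x,z)$ shows that,
outside an event of probability $e^{-3\lambda}$,
\begin{equation}\label{eq:upper1}
\|\Gam_{t_0}x\|_1\le C\sqrt{\nu l\lambda}\,\|x\|_2
\qquad\text{on all these subspaces.}
\end{equation}

If $\Gam_{t_0}r=0$, then $\|\Gam_{t_0}r'\|_1=\|\Gam_{t_0}r''\|_1$. By
\eqref{eq:lower1}, \eqref{eq:upper1} and \eqref{eq:params},
\[
\|r'\|_2\le\|r'\|_1\le C\sqrt{Dl\lambda/\nu}\,\|r''\|_2\le\sqrt l\,\|r''\|_2 .
\qedhere
\]
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show in each case that, with probability at least $1-e^{-2\lambda}$, all steps
with $\eta T<t\le T$ are regular for $\alpha=c\eta/\kappa$. This suffices. Indeed,
$T\ge k/\eta$ and $e^{-\eta T/2}\le e^{-2\lambda}$. Also $M\le Cn^3\eta^{-3}$, so
$M^{6\eta}\le Cn^\epsilon$. Proposition~\ref{prop:criterion} and \eqref{eq:conseq}
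then give \eqref{eq:main}.

(a) Let $\mathcal F_t$ be generated by $\Gam_t$. Suppose that the conclusions of
Lemma~\ref{lem:spread} hold, let $t_0<t\le T$, and let $r\ne0$ be a column of
$\Eb_{t-1}$. By \eqref{eq:invariants}, part (ii) of the lemma applies to $r$. For
$h>0$, either all $s$ entries kept in $r'$ have modulus at least $h$, or all entries
of $r''$ have modulus at most $h$. Hence
$\sum_a\min\{r_a^2,h^2\}\ge\min\{sh^2,\|r''\|_2^2\}$. By \eqref{eq:pta} and
\eqref{eq:esseen},
\[
\Pr\big(|\gamma_t^\top r|\le h\mid\mathcal F_{t-1}\big)
\le C_1\max\Big\{\frac1{\sqrt{ps}},\ \frac{h}{\sqrt p\,\|r''\|_2}\Big\}.
\]
Since $ps\ge D$, this is at most $\eta$ for
$h=\eta\sqrt p\,\|r\|_2/(2C_1\sqrt l)$. Also
$\E[\gamma_t\gamma_t^\top\mid\mathcal F_{t-1}]\preceq2p\Ib$. So step $t$ is regular
for the rescaled embedding $\Gam/\sqrt{2p}$, with $\alpha=c\eta/\sqrt l$.

(b) Every step is regular with $\alpha=\eta$.

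(c) Include $\Db_1$ and $\Db_2$ in $\mathcal F_0$. The first condition in
\eqref{eq:regular} holds with equality. Let $\mathcal S$ be the set of unit vectors
that are combinations of at most $l$ columns of $\Ab$. Apply Hoeffding's inequality
on $1/2$-nets of total size at most $(5n)^l$. With probability at least
$1-e^{-3\lambda}$,
\[
\|\Hb\Db_1r\|_\infty\le\delta:=C\sqrt{l\lambda/m}
\qquad\text{for all }r\in\mathcal S .
\]
Fix such a $\Db_1$. For $r\in\mathcal S$, put $z=\sqrt m\,\Hb\Db_2\Hb\Db_1r$ and
\[
\Psi(r)=\frac1m\sum_i\Big(2-\frac{|z_i|}\alpha\Big)_+
=\frac{g_{2\alpha}+g_{-2\alpha}-2g_0}{2\alpha},
\qquad g_v=\frac1m\sum_i|z_i-v| .
\]
The fraction of indices with $|z_i|<\alpha$ is at most $\Psi(r)$. Each $z_i$ is a
weighted sum of signs with variance $1$ and weights at most $\delta$. For
$\alpha=c\eta$ with $c$ small, and then $C_0$ large, we have $\delta\le\alpha$, and
\eqref{eq:esseen} gives $\E\Psi(r)\le\eta/3$.

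Each $g_v$ is convex and $\delta$-Lipschitz in the diagonal of $\Db_2$. By
\ref{F:Tal} and the hypothesis on $m$,
\[
\Pr\big(\Psi(r)>2\eta/3\big)\le Ce^{-c\eta^4/\delta^2}\le Ce^{-cC_0^2l\lambda}.
\]
The function $\Psi$ is $\alpha^{-1}$-Lipschitz in $r$. Since
$\eta^{-2}\le C\sqrt m$, the set $\mathcal S$ has an $(\alpha\eta/3)$-net of size
at most $(Cn/\eta^2)^l\le e^{Cl\lambda}$. So $\Psi\le\eta$ on $\mathcal S$ with
probability at least $1-e^{-3\lambda}$, and then every step is regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) follows because the squared Frobenius error of the CUR decomposition is at
most the sum of the squared errors of the column and row projections \cite{DM}.

For (ii), put $\tau=\|\Ab-\Ab_k\|_F$ and $\Db=\diag(\omega_j^{-1/2})$. With
probability at least $0.99$, all $\omega_j\ge1/(100n)$. Also
$\E[\omega_j^{-1};\,\omega_j\ge1/(100n)]\le C\log n$. Hence
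$\|(\Ab-\Ab_k)\Db\|_F^2\le C\tau^2\log n$ with probability at least $0.98$. Let
$\Bb_J$ be the residual of $\Ab$ after projecting out the columns in $J$. Applying
Theorem~\ref{thm:main} to $\Ab\Db$ gives, with probability at least $0.98-1/(mn)$,
\[
\|\Bb_{J_s}e_j\|_2^2\le\omega_j\Delta^2\quad\text{for all }j,
\qquad\text{where }\Delta^2=C\epsilon^{-3}l\,n^{2\epsilon}\tau^2\log n .
\]
We may assume $\tau>0$. For a fixed set $J$ in place of $J_s$, these inequalities
hold with probability $\exp(-\|\Bb_J\|_F^2/\Delta^2)$. There are at most $n^{2l}$
candidates $J$. So, except with probability $n^{-l}$, no candidate with
$\|\Bb_J\|_F^2>3l\Delta^2\log n$ satisfies them.
\end{proof}

\section{Worst-case comparisons}\label{sec:lower}

We now vary the components of the algorithm, as \cite{DM} does experimentally. The
examples are strongly graded, and we make no attempt to optimize constants. They
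limit what can be guaranteed, and do not contradict the behavior observed on typical
inputs.

\subsection{Graded test matrices}\label{sec:graded}
Let $\Kb_d\in\R^{d\times(d+1)}$ have ones on the diagonal, $-1/2$ above it, and
zeros below it. LUPP on $\Kb_d$ selects columns $1,\dots,d$ without ties. The null
vector $w$ of $\Kb_d$ with $w_{d+1}=1$ has entries $w_i=\frac12(3/2)^{d-i}$ for
$i\le d$. In particular,
\begin{equation}\label{eq:w}
w_1=\tfrac13(3/2)^d .
\end{equation}

\begin{lemma}\label{lem:graded}
Let $h\le l$. Suppose that $\Yb\in\R^{l\times h}$ has nonzero leading principal
minors and that $\Wb\in\R^{h\times n}$ has full row rank. For a fixed $\Xb'$, put
$\Xb=\Yb\diag(L^h,\dots,L)\Wb+\Xb'$. For all sufficiently large $L$, the first $h$
pivots of LUPP or CPQR on $\Xb$ are the pivots of LUPP on $\Wb$, for some resolution
of ties.
\end{lemma}

\begin{proof}
Write $\Xb=[\Yb,\Ib]\diag(L^h,\dots,L,1,\dots,1)[\Wb;\Xb']$. For $|I|=|J|=t\le h$,
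the Cauchy--Binet formula gives
\[
\det\Xb(I,J)\prod_{i\le t}L^{-(h+1-i)}\longrightarrow
\det\Yb(I,[t])\,\det\Wb([t],J)\qquad(L\to\infty).
\]
After normalization, the quantity maximized by either rule thus tends to a positive
multiple of $|\det\Wb([t],J_{t-1}\cup\{j\})|$. The claim follows by induction on
$t$.
\end{proof}

For example, take $\Ab=\diag(L^l,\dots,L)\Kb_l$ and a Gaussian embedding. Then
$\|\Xb_1^{-1}\Xb_2\|_2\ge\frac13(3/2)^l$ in \eqref{eq:DM}, with probability tending
to one as $L\to\infty$. To make a failure survive oversampling, a large residual
must also be hidden from all later steps.

\subsection{Sparser embeddings}

\begin{theorem}[The sparsity must grow with the matrix]\label{thm:sparsefail}
There are absolute constants $c$ and $C$ with the following property. For all
integers $\zeta\ge1$ and $C\zeta^2\le k\le l$, there is a matrix $\Ab$ of rank
greater than $l$, with at most $l^{C\zeta}$ rows and columns, such that LUPP on its
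sparse sign sketch with parameters $(l,\zeta)$ gives
\[
\|\Ab-\Cb\Cb^\dagger\Ab\|_{\col}\ge
e^{ck/\zeta}\,l^{-C\zeta}\,\|\Ab-\Ab_k\|_F
\]
with probability at least $0.9$. On this event no pivot vanishes, and the conclusion
holds however ties are resolved.
\end{theorem}

The theorem has three consequences as $k\to\infty$.
\begin{enumerate}
\item For fixed $\zeta$, such as $\zeta=8$, and $l$ polynomial in $k$, the matrix
has polynomial size and the error factor is exponential in $k$.
\item For $l=k^2$ and $\zeta=\lceil\log^2k\rceil$, the normalized sparse sign matrix
is an oblivious subspace embedding for dimension $k$ \cite{Cohen}. The error factor
is nevertheless superpolynomial in $mn$. So the embedding property alone does not
justify the method.
\item Pad the example with zeros to size $n\times n$, where $\log n\le k^{1/3}$. If
$\zeta\le\log n/(C\log l)$, the factor is at least $n^{ck^{1/3}-1}$. For fixed
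$\epsilon$, the hypothesis on $\zeta$ in Theorem~\ref{thm:main} is therefore sharp
up to a factor $O(\log l)$.
\end{enumerate}

In the construction, LUPP chooses among near copies of a column, each tagged by a
different coordinate. It prefers coordinates whose $\zeta$ nonzeros all lie in rows
already processed. We arrange for two consecutive steps to choose coordinates with
the same sketch up to sign, and then amplify them with $\Kb_d$.

\begin{proof}[Proof of Theorem~\ref{thm:sparsefail}]
Let $b=C_2\zeta$ for a large absolute integer $C_2$. Put $d=\lfloor(k-1)/b\rfloor$
and $h=bd\le k-1$. For $C$ large, we have $l\ge4\zeta b$ and $d\ge k/(2b)$.

\emph{Step 1: the row indices.} A column of $\Gam$ has $Q=2^\zeta\binom l\zeta$
possible values, which we call patterns. Put $N=\lceil Q\log(100Q(b+1))\rceil$. The
row indices of $\Ab$ form the disjoint union of a single index $0$, sets
$P_0,\dots,P_b$ of size $N$, and sets $S_t$ of size $\lfloor l/(4\zeta t)\rfloor$
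for $\zeta\le t<b$. For other $t$, put $S_t=\emptyset$.

Call $\Gam$ \emph{rich} if every pattern occurs among its columns in every $P_i$. By
a union bound, this has probability at least $0.99$.

For $\zeta\le t<b$, let $\mathcal E_t$ be the event that $\Gam([t+1],S_t)$ has
exactly one nonzero and that it lies in row $t+1$. Given that one specified entry of
this block is nonzero, the expected number of further nonzeros is at most
$(t+1)|S_t|\zeta/l\le1/2$. Hence $\Pr(\mathcal E_t)\ge|S_t|\zeta/(2l)\ge1/(16t)$.
These events are independent, so none occurs with probability at most
$C_2^{-1/16}$. With probability at least $0.9$, therefore, $\Gam$ is rich and some
$\mathcal E_t$ occurs.

\emph{Step 2: the dominant directions.} We choose deterministic vectors
$u_t=\one_{S_t}+z_t$ for $t\le h$, with $z_t$ supported on $P_0$. Define
$v_t\in\R^t$ by
\[
v_t^\top x=\det[\Gam_tu_1,\dots,\Gam_tu_{t-1},x].
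\]
We require, for every rich $\Gam$ and every $t\le h$, that $v_t^\top\Gam_tu_t\ne0$
and that the entries of $v_t$ have distinct nonzero moduli. For a rich $\Gam$, the
vectors $\Gam u_t$ range freely over $\R^l$ as the $z_t$ vary. There are finitely
many $\Gam$. So the requirements say that one nonzero polynomial in $z_1,\dots,z_h$
does not vanish. We choose the $z_t$ in order, keeping this polynomial nonzero in
the remaining variables. At each stage the admissible choices are dense, so $z_t$
may be arbitrarily small.

For $t\ge\zeta$, let $\pi(v_t)\in\{0,\pm1\}^l$ be the pattern that carries the signs
of the $\zeta$ entries of $v_t$ of largest modulus, in their positions. On
$\mathcal E_t$ we have $\Gam_{t+1}u_t\to\pm e_{t+1}$ as $z_t\to0$, and hence
$v_{t+1}\to\mp(v_t,0)$. The vector $v_t$ does not depend on $z_t$. Taking each $z_t$
small enough therefore ensures that
\begin{equation}\label{eq:samepattern}
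\pi(v_{t+1})=\pm\pi(v_t)\qquad\text{for every rich $\Gam$ in }\mathcal E_t .
\end{equation}

\emph{Step 3: the matrix.} Take $b$ diagonal blocks equal to $\Kb_d$. In block $i$,
replace the first column by $N$ copies, labeled $(i,a)$ for $a\in P_i$. Label the
last column of that block $f_i$. Append a zero column labeled $*$. Order the rows so
that the first rows of blocks $1,\dots,b$ come first, then their second rows, and so
on. Call the resulting matrix with $h$ rows $\Wb$. Define
\[
\Ab=[u_1,\dots,u_h]\diag(L^h,\dots,L)\,\Wb+\Ab',
\]
where the only nonzero columns of $\Ab'$ are
\[
\Ab'(:,(i,a))=e_a+i\,e_0,\qquad\qquad \Ab'(:,*)=\tfrac13w_1e_0 ,
\]
and $w$ is the null vector of $\Kb_d$. We take $L$ large enough for each of the
finitely many rich $\Gam$. Both dimensions of $\Ab$ are at most $l^{C\zeta}$.
Differences of copies are the vectors $e_a-e_{a'}$. Hence $\Ab$ has rank at least
$N-1>l$, and $\Xb=\Gam\Ab$ has full row rank whenever $\Gam$ is rich.

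\emph{Step 4: the first $h$ pivots.} Let $\Gam$ be rich. By Lemma~\ref{lem:graded},
step $i\le b$ selects some copy $(i,a_i)$. Steps $b+1,\dots,h$ select the columns
that come from columns $2,\dots,d$ of each block $\Kb_d$.

Column $(i,a)$ of $\Ab$ equals $L^{h+1-i}u_i+i\,e_0+e_a$. Thus $a_i$ maximizes
$|\xi+\tilde v^\top\Gam_ie_a|$ over $P_i$. Here $\xi$ does not depend on $a$, and
$\tilde v$ is the normalized cofactor vector of the earlier pivot columns, which
tends to $v_i$ as $L\to\infty$. Let $i\ge\zeta$ and let $L$ be large. The largest
and smallest values of $\tilde v^\top\Gam_ie_a$ are attained exactly when
$\Gam e_a=\pm\pi(v_i)$, and both patterns occur in $P_i$. On an interval, the
function $x\mapsto|\xi+x|$ is maximal only at endpoints. Hence
$\Gam e_{a_i}=\pm\pi(v_i)$. On $\mathcal E_t$, \eqref{eq:samepattern} now gives
\begin{equation}\label{eq:collision}
\Gam e_{a_{t+1}}=\varsigma\,\Gam e_{a_t}
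\qquad\text{for some }\varsigma\in\{\pm1\}.
\end{equation}

\emph{Step 5: column $*$ is never selected.} Since $\Kb_dw=0$, the column
$\Ab(:,f_i)$ equals $w_1(e_{a_i}+i\,e_0)$ modulo the span of the first $h$ pivot
columns. Any later pivot row $y$ is nonzero, lies in the row space of $\Xb$, and
vanishes on those pivots. By \eqref{eq:collision},
\[
y(f_{t+1})-\varsigma\,y(f_t)=3\,(t+1-\varsigma t)\,y(*) .
\]
As $t+1-\varsigma t\ge1$, we get $|y(*)|\le\frac23\|y\|_\infty$.

\emph{Step 6: the error.} The vector $e_0-\sum_{i=1}^bi\,\one_{P_i}$ is orthogonal
to every column of $\Ab$ except $*$, and its squared norm is at most $2b^3N$. So
column $*$ has distance at least $w_1/(3\sqrt{2b^3N})$ from the range of $\Cb$. The
graded term of $\Ab$ and column $*$ together have rank at most $h+1\le k$, so
$\|\Ab-\Ab_k\|_F^2\le2b^3N$. By \eqref{eq:w}, the error factor is at least
$(3/2)^d/(18b^3N)\ge e^{ck/\zeta}l^{-C\zeta}$.
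\end{proof}

\subsection{Power iteration, DEIM, and row selection}

\begin{theorem}[Oversampling does not protect the refinements]\label{thm:refine}
Let $1\le k\le l$ and $q\ge1$ be integers, and let $n=k+1+100l$. Let $\Om$ and
$\Gam$ be $l\times n$ Gaussian embeddings.
\begin{enumerate}[label=(\roman*)]
\item For each of the following methods, there is a nonsingular $n\times n$ matrix
$\Ab$ such that
\[
\|\Ab-\Cb\Cb^\dagger\Ab\|_{\col}\ge
c\,(3/2)^{k/2}\,l^{-3/4}\,\|\Ab-\Ab_k\|_F
\]
with probability at least $0.99$:
\begin{itemize}
\item power iteration: LUPP or CPQR on $\Om(\Ab^\top\Ab)^q$;
\item DEIM: LUPP on the $l$ leading right singular vectors of $\Ab$, in order;
\item randomized DEIM: the same with $\Qb^\top\Ab$ in place of $\Ab$, where $\Qb$ is
an orthonormal basis for the range of $\Ab\Om^\top$.
\end{itemize}
\item Select $\Cb$ by LUPP on $\Gam\Ab$, keep its columns in pivot order, and select
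$\Rb$ by LUPP on $\Cb^\top$. There is a nonsingular $n\times n$ matrix $\Ab$ such
that, with probability at least $0.99$,
\[
\min_{\Ub}\|\Ab-\Cb\Ub\Rb\|_2\ge c\,(3/2)^k\,l^{-1}\,\|\Ab-\Ab_k\|_F .
\]
\end{enumerate}
\end{theorem}

A fresh row of the plain sketch tests the actual residual of $\Ab$, so it detects
growth caused by earlier pivots. Power iteration suppresses the small singular
direction in which that growth would appear. Similarly, row pivoting on $\Cb$ never
sees the unselected columns. Corollary~\ref{cor:main}(i) shows that a second sketch
avoids the failure in (ii).

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Let $w$ be the null vector of $\Kb_k$. Let $\Vb$ be the orthogonal matrix whose
first $k$ columns $\Vb_k$ come from Gram--Schmidt on the rows of $\Kb_k$, and whose
last column is $w/\|w\|_2$. The matrices $\Vb_k^\top$ and $\Kb_k$ differ by an
invertible lower triangular left factor. So LUPP on $\Vb_k^\top$ selects
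$1,\dots,k$ without ties. For $0<s<1$ and large $L$, define
\[
\Bb(s)=\big(\diag(L^k,\dots,L,s)\Vb^\top\big)\oplus\Ib_{100l}.
\]
Its optimal rank-$k$ Frobenius error is at most $\sqrt{101\,l}$. Row $k+1$ of
$\Bb(s)^{-1}$ has squared norm at most $L^{-2}+(s\|w\|_2)^{-2}$. Hence, for large
$L$,
\begin{equation}\label{eq:dist}
\text{column $k+1$ of $\Bb(s)$ has distance at least $s\|w\|_2/2$ from the span of
the others.}
\end{equation}

Partition an $l\times n$ Gaussian matrix as $\Gb=[\Gb_1,g,\Gb_2]$, with $k$, $1$ and
$100l$ columns. Standard Gaussian tail bounds \cite{DS} give $\|g\|_2\le5\sqrt l$
and $\sigma_l(\Gb_2)\ge5\sqrt l$ with probability at least $1-2e^{-8}$. On this
event, with $\beta=1/(20\sqrt l)$,
\begin{equation}\label{eq:hull}
\beta\,|g^\top v|\le\tfrac14\|v\|_2\le\tfrac12\|\Gb_2^\top v\|_\infty
\qquad\text{for all }v\in\R^l .
\end{equation}
Below, ``large $L$'' means $L\ge L_0(\Gb)$ for an almost surely finite $L_0$. We fix
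$L$ with $\Pr(L_0>L)\le0.005$.

(i) Take $\Ab=\Bb(s)$ with $s^2=\beta/\|w\|_2$. By \eqref{eq:w} and
\eqref{eq:dist}, it suffices to show that column $k+1$ is not selected. The matrix
$\Gb=\Om(\Vb\oplus\Ib)$ is Gaussian, and
\[
\Xb=\Om(\Ab^\top\Ab)^q
=\Gb\,\Big(\big(\diag(L^{2qk},\dots,L^{2q},s^{2q})\Vb^\top\big)\oplus\Ib\Big)
\]
has full row rank. By Lemma~\ref{lem:graded}, the first $k$ pivots of LUPP and of
CPQR are $1,\dots,k$. Suppose that $y=\Xb^\top v$ vanishes on $[k]$. Then
$y(k+1)=y^\top(w,0)=s^{2q}\|w\|_2\,g^\top v$, and the last $100l$ entries of $y$ are
$\Gb_2^\top v$. Since $s^{2q}\|w\|_2\le\beta$, \eqref{eq:hull} gives
\begin{equation}\label{eq:hidden}
|y(k+1)|\le\tfrac12\|y\|_\infty .
\end{equation}
So LUPP never selects $k+1$. For CPQR, a nonzero residual of column $k+1$ defines a
unit vector $v$. With this $v$, \eqref{eq:hidden} shows that another residual is at
least twice as long. So CPQR never selects $k+1$ either.

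For DEIM, the first $k$ singular vectors are the columns of $\Vb_k$, padded with
zeros. The next $l-k$ are supported on the last $100l$ indices. So $k+1$ is not
selected.

For randomized DEIM, the deterministic rangefinder bound \cite[Theorem~9.1]{HMT}
gives
\[
\|\Ab-\Qb\Qb^\top\Ab\|_2^2\le1+\|[g,\Gb_2]\|_2^2\,\|\Gb_1^\dagger\|_2^2,
\]
which does not depend on $L$. The gaps around the $k$ leading singular values of
$\Ab$ tend to infinity with $L$. So the $k$ leading right singular vectors of
$\Qb^\top\Ab$ converge to those of $\Ab$ up to sign, and the first $k$ pivots are
$1,\dots,k$ for large $L$. All later pivot rows lie in the row space of
$\Om\Ab^\top\Ab$, so \eqref{eq:hidden} applies with $q=1$.

(ii) Take $\Ab=\Bb(\beta)^\top$. Then
$\Gam\Ab=\Gb\diag(L^k,\dots,L,\beta,1,\dots,1)$, where $\Gb=\Gam(\Vb\oplus\Ib)$ is
Gaussian. By Lemma~\ref{lem:graded} and \eqref{eq:hull}, the column pivots are
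$1,\dots,k$, followed by indices greater than $k+1$. Thus $\Cb$ consists of
multiples of the padded columns of $\Vb_k$, in order, followed by coordinate vectors
$e_j$ with $j>k+1$. LUPP on $\Cb^\top$ therefore omits row $k+1$ of $\Ab$. The bound
follows from \eqref{eq:w} and \eqref{eq:dist} with $s=\beta$.
\end{proof}

\subsection{Cases left open}
A factor $O(\log l)$ separates our necessary and sufficient sparsities. We do not
know whether the factor $\sqrt l$ in Theorem~\ref{thm:main}(a) is needed. For fast
transforms, we treat only two rounds of mixing with $l$ below roughly $\sqrt m$; the
one-round transform used in \cite{DM} is not covered. We have not analyzed rounding
errors.

\begin{thebibliography}{99}\small
\bibitem{Andoni} A.~Andoni. High frequency moments via max-stability.
\emph{Proc. ICASSP}, 2017.
\bibitem{BR} A.~Basak and M.~Rudelson. Invertibility of sparse non-Hermitian
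matrices. \emph{Adv. Math.} 310, 2017.
\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal recovery.
\emph{Proc. Allerton}, 2008.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BW} C.~Boutsidis and D.~Woodruff. Optimal CUR matrix decompositions.
\emph{SIAM J. Comput.} 46, 2017.
\bibitem{Cohen} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace
inequalities. \emph{Proc. SODA}, 2016.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and
Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DV} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix
approximation. \emph{Proc. RANDOM}, 2006.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for
reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.
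\bibitem{DG} R.~Divan and M.~A. Gilles. Convergence rates of randomly pivoted
methods for low-rank approximation. arXiv:2609.06287.
\bibitem{DM} Y.~Dong and P.-G. Martinsson. Simpler is better: a comparative study of
randomized pivoting algorithms for CUR and interpolative decompositions.
\emph{Adv. Comput. Math.} 49, 2023. arXiv:2104.05877.
\bibitem{EpperlyARP} E.~N. Epperly. Adaptive randomized pivoting and volume
sampling. arXiv:2510.02513.
\bibitem{EpperlyThesis} E.~N. Epperly. Make the most of what you have:
resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929.
\bibitem{EpperlyRPC} E.~N.~W. Epperly. A new analysis of the randomly pivoted
Cholesky algorithm. arXiv:2608.20633.
\bibitem{Esseen} C.-G. Esseen. On the concentration function of a sum of independent
random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.
\bibitem{Gilles} M.~A. Gilles. Convergence rates for pivoted QR and LU.
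arXiv:2607.26863.
\bibitem{GE} M.~Gu and S.~Eisenstat. Efficient algorithms for computing a strong
rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 1996.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~Tropp. Finding structure with
randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{HW} M.~Hardt and D.~Woodruff. How robust are linear sketches to adaptive
inputs? \emph{Proc. STOC}, 2013.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HT} H.~Huang and K.~Tikhomirov. Average-case analysis of the Gaussian
elimination with partial pivoting. arXiv:2206.01726.
\bibitem{Kahan} W.~Kahan. Numerical linear algebra. \emph{Canad. Math. Bull.} 9,
1966.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS,
2001.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
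Springer, 1991.
\bibitem{MG} C.~Melgaard and M.~Gu. Gaussian elimination with randomized complete
pivoting. arXiv:1511.08528.
\bibitem{Pearce} K.~Pearce, C.~Chen, Y.~Dong, and P.-G. Martinsson. Adaptive
parallelizable algorithms for interpolative decompositions via partially pivoted LU.
arXiv:2310.09417.
\bibitem{RV} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and
invertibility of random matrices. \emph{Adv. Math.} 218, 2008.
\bibitem{SE} D.~Sorensen and M.~Embree. A DEIM induced CUR factorization.
\emph{SIAM J. Sci. Comput.} 38, 2016.
\bibitem{TS} L.~N. Trefethen and R.~Schreiber. Average-case stability of Gaussian
elimination. \emph{SIAM J. Matrix Anal. Appl.} 11, 1990.
\bibitem{Urschel} J.~Urschel. On the growth factor of random matrices.
arXiv:2610.06785.
\bibitem{VM} S.~Voronin and P.-G. Martinsson. Efficient algorithms for CUR and
interpolative matrix decompositions. \emph{Adv. Comput. Math.} 43, 2017.
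\end{thebibliography}

\end{document}
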